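# PRIVATE POINTS AND THE DETERMINATION OF FEATURES IN PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block, Nilsson, and Duda showed that their sequential algorithm finds K features in K passes through a list of binary patterns. Their hypotheses are that each pattern is a union of features, that each feature is the intersection of the patterns containing it, and that a threshold θ satisfies a two-sided bound involving the sizes and overlaps of the features. This paper gives a short proof of that theorem. The proof uses only two consequences of the bound: fewer than θ points lie in more than one feature, and each feature has at least θ points that lie in no other.

## I INTRODUCTION

### A. LEARNING FEATURES BY INTERSECTION

Suppose that a learning machine sees black-and-white patterns, each made by overlaying some members of an unknown stock of *features*. One would like each threshold unit, or *associator*, in its first layer to become a template for a different feature.

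In 1963 Block, Nilsson, and Duda¹ gave a training rule for this purpose. An associator starts as the whole retina and is cut down to its intersection with each pattern that activates it. Its threshold is raised to discount the features already found. Their main theorem is that, for normalized features and a suitable threshold, each pass through the patterns yields a new feature. Nagy² later approached the same problem by clustering. I know of no proof of the theorem other than the original one.

### B. STATEMENT OF THE PROBLEM

The original proof (Appendix B of Ref. 1) treats the first associator and the later ones separately, with two cases for each. It needs a lemma on intersections of unions, a second lemma on the detection of features, and estimates of the intersection of the activating patterns.

The aim here is to replace this apparatus by one observation: *a pattern cannot contain a point that belongs to only one feature without containing that whole feature.* Once the known features are subtracted from the image, the threshold test merely asks whether any such point is left. All the associators can then be treated together, and the only arithmetic consists of two union bounds. No result of Ref. 1 is assumed.

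Several ingredients are borrowed. The plan of characterizing activation and then invoking normalization is that of Ref. 1. Points belonging to a single feature are familiar from separability in matrix factorization,³ as anchor words in topic models,⁴ and as pure nodes in Boolean factor models.⁵ The count in Eq. (5) is the standard one for superimposed codes.⁶ The last step is the usual argument for a one-pass greedy reduction, such as the deletion filter.⁷ The contribution of this paper is the shorter proof and the weaker hypothesis that comes with it.

## II MATHEMATICAL FORMULATION

The retina is a finite set $S$, and $\|X\|$ is the number of points in a subset $X$. The patterns $P_1,\dots,P_M$ and the features $F_1,\dots,F_K$, with $K\ge1$, are subsets of $S$ satisfying

$$P_m=\bigcup_{k:\,F_k\subseteq P_m}F_k\qquad(m=1,\dots,M),\tag{1}$$

$$F_k=\bigcap_{m:\,P_m\supseteq F_k}P_m\qquad(k=1,\dots,K).\tag{2}$$

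Equation (2) is the *normalization* of the features. An empty union is the empty set, and an empty intersection is $S$.

Call a point *private* to $F_k$ if it lies in $F_k$ and in no other feature. Call it *shared* if it lies in at least two features. By Eq. (1), every point of a pattern is either private or shared.

## III THE ALGORITHM

### A. THE THRESHOLD CONDITION

Let $N_{\min}$ be the least size of a feature. Let $N_{\max}$ be the greatest value of $\|F_i\cap F_k\|$ for $i\ne k$, taken to be zero if $K=1$. The threshold condition of Ref. 1 is

$$\tfrac12K(K-1)N_{\max}<\theta\le N_{\min}-(K-1)N_{\max}.\tag{3}$$

Under this condition, the number of shared points is at most

$$\sum_{i<k}\|F_i\cap F_k\|\le\tfrac12K(K-1)N_{\max}<\theta,\tag{4}$$

and the number of points private to $F_k$ is at least

$$\|F_k\|-\sum_{i\ne k}\|F_i\cap F_k\|\ge N_{\min}-(K-1)N_{\max}\ge\theta.\tag{5}$$

Thus Eq. (3) implies the following two conditions.

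> **(T1)** There are fewer than θ shared points.
>
> **(T2)** Every feature has at least θ private points.

In particular, θ is positive and the features are distinct.

### B. THE SEQUENTIAL ALGORITHM

Associator $j$ is trained during pass $j$, for $j=1,\dots,K$. Its *image* starts as $A_j(0)=S$. When $P_i$ is presented, for $i=1,\dots,M$, the threshold is raised by the size of

$$D=\bigcup\bigl\{A_k(M):\ k<j,\ \ \|A_k(M)\cap P_i\|\ge\theta,\ \ A_k(M)\subseteq A_j(i-1)\bigr\}.\tag{6}$$

The pattern *activates* the associator if

$$\|A_j(i-1)\cap P_i\|\ge\theta+\|D\|.\tag{7}$$

In that case $A_j(i)=A_j(i-1)\cap P_i$. Otherwise $A_j(i)=A_j(i-1)$.

This is the algorithm of Eqs. (10)–(12) in Ref. 1. The containment in Eq. (6) is tested against the image before the update, as it is in Eq. (B-22) of the original proof.

**Theorem.** *Assume Eqs. (1) and (2). Let θ satisfy Eq. (3) or, more generally, (T1) and (T2). Then, whatever the order of the patterns, the images $A_1(M),\dots,A_K(M)$ are the features $F_1,\dots,F_K$ in some order.*

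Equations (4) and (5) reduce the theorem to the case of (T1) and (T2), which is proved in the Appendix.

## IV CONCLUDING COMMENTS

Conditions (T1) and (T2) are strictly weaker than Eq. (3). For example, let the features be three full rows and three full columns of an $n\times n$ retina, and let the patterns be the fifteen unions of two features. Equation (3) reads $15<\theta\le n-5$ and requires $n\ge21$. Conditions (T1) and (T2) read $9<\theta\le n-3$ and require only $n\ge13$.

Condition (T1) cannot be relaxed if all pattern lists are to be allowed. Take any $K\ge2$ features, each with a private point, and suppose that there are at least θ shared points. For $k=1,\dots,K$, let $P_k$ be the union of all features except $F_k$. Follow these patterns by the features themselves, so that Eqs. (1) and (2) hold. Each of $P_1,\dots,P_K$ contains every shared point and therefore activates the first associator. Its image then has no private point and can never become a feature.

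A footnote in Ref. 1 remarks that the upper bound in Eq. (3) may be replaced by $\theta\le N_{\min}$ when only one associator is trained. The proof below gives this too: in the first pass $D$ is empty, and (T2) is needed only for the inequality $\|F_k\|\ge\theta$.

## APPENDIX

## CONVERGENCE PROOF

Assume Eqs. (1) and (2), (T1), and (T2). A pattern is a union of features, and a private point of a feature $F$ can be supplied only by $F$. Hence:

> (∗) *A pattern, or an intersection of patterns, that contains a private point of $F$ contains all of $F$.*

Fix $j\le K$, and suppose inductively that the earlier passes produced $j-1$ distinct features. Call these features *old* and the others *new*. At least one feature is new, and it suffices to show that $A_j(M)$ is a new feature.

### Part 1. The Test

Let $A$ be the current image and $P$ the pattern presented. Then $X=A\cap P$ is an intersection of patterns.

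An old feature meets $P$ in at least θ points exactly when it lies in $P$. Indeed, by (T1) any θ or more of its points include a private one, so (∗) applies; the converse follows from (T2). Therefore $D$ is the union of the old features contained in $X$, and Eq. (7) says that

$$\|X\setminus D\|\ge\theta.$$

*Case (a): $X$ contains a new feature.* The private points of that feature all lie in $X\setminus D$. By (T2), the test succeeds.

*Case (b): $X$ contains no new feature.* By (∗), each private point in $X$ belongs to an old feature contained in $X$, and so lies in $D$. Thus $X\setminus D$ consists of shared points. By (T1), the test fails.

Hence **$P$ activates the associator if and only if $A\cap P$ contains a new feature.**

### Part 2. The Final Image

The initial image $S$ contains a new feature, and by Part 1 the image is only ever replaced by a set containing one. So $A_j(M)$ contains some new feature $F$. Since the image never grows, it contained $F$ throughout the pass. By Part 1 again, every pattern containing $F$ activated the associator. Equation (2) now gives

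$$F\subseteq A_j(M)\subseteq\bigcap_{m:\,P_m\supseteq F}P_m=F.$$

Thus $A_j(M)=F$. Q.E.D.
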